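# Online Prediction with Untrusted Self-Reports

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when each expert keeps its own score, the learner reaches only one expert per round, and $k$ of the $N$ experts may lie about their scores. We prove that the minimax regret over $T$ rounds against the best honest expert is $\sqrt{(k+1)T}+N$, up to logarithmic factors. The factor $\sqrt N$ in the bandit rate $\sqrt{NT}$ is thus replaced by the square root of the number of liars. The liars may collude, know the future, watch the learner and adapt their own predictions. When only their reports are adaptive, the learner need not know $k$. Our protocol uses no cryptography, and honest experts may make their reports differentially private.

## 1. Introduction

In online prediction, a learner repeatedly follows one of $N$ experts and tries to do almost as well as the best of them. The attainable regret depends on what the learner sees. It is of order $\sqrt{T\ln N}$ when all losses are visible, and of order $\sqrt{NT}$ when only the loss of the followed expert is visible.

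Sakuma and Arai (2010) pointed out that a loss hidden from the learner is often known to the expert who suffered it. In their secure exponential weighting, each expert computes its own weight, and a cryptographic roulette selects a prediction according to these weights. This recovers the full information regret under two conditions: all experts take part in every round, and all compute their weights truthfully. Both conditions are doubtful in the following variants of their examples.

**Paid forecasts.** An investor can afford one analyst's forecast per day. Any analyst will quote a track record when consulted, but the investor can check only the days that were paid for. Are the quoted records worth anything if some analysts invent them?

**Outbreak surveillance.** An agency consults one hospital per day. A hospital will release its cumulative forecasting error only with added noise, and a few hospitals' systems are compromised. Can the agency still do better than a bandit algorithm?

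If reports are believed, one expert who claims zero loss can cause linear regret. If they are ignored, the regret is of order $\sqrt{NT}$. Checking them is difficult, because a liar knows which rounds were observed and can confine its lies to the others. We show that the learner can nevertheless pay the bandit price for the liars alone, without being told who they are.

*Table 1.* Regret and trust. $\tilde O$ hides powers of $\ln T$.

| procedure | experts heard per round | false reports | regret |
|---|---|---|---|
| Exponential weighting | $N$ | all losses are observed | $O(\sqrt{T\ln N})$ |
| Exp3 (Auer et al., 2002) | 1 | reports are not used | $O(\sqrt{NT\ln N})$ |
| Sakuma & Arai (2010) | $N$ | not tolerated | $O(\sqrt{T\ln N})$ |
| Audited weighting (Theorems 1, 2) | 1 | from any $k$ experts | $\tilde O(\sqrt{(k+1)T}+N)$ |
| Any procedure (Theorem 3) | 1 | from any $k$ experts | $\Omega(\sqrt{(k+1)T}+N)$ |

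### 1.1. Related Work

The closest work is that of Sakuma and Arai (2010), whose parties are semi-honest. Commitments and zero-knowledge proofs can enforce such behavior (Goldreich, 2004), but every expert would then have to commit to its prediction in every round.

Feedback graphs (Mannor & Shamir, 2011) and limited advice (Seldin et al., 2014) also interpolate between full and bandit information. There, the extra observations concern the current round and are always true.

Dishonest feedback has been studied for stochastic bandits with a corruption budget (Lykouris et al., 2018; Gupta et al., 2019), for stochastic bandits with malicious recommenders (Vial et al., 2020), and for arms that withhold rewards strategically (Braverman et al., 2019). We assume no distribution of losses, no budget on lies and no utility for the liars.

For a trusted learner with $\varepsilon$-differentially private decisions, regret $\tilde O(\sqrt T+1/\varepsilon)$ is attainable with full information (Asi et al., 2026), and $O(\sqrt{NT/\varepsilon}+1/\varepsilon)$ with bandit information (Asi et al., 2025). Our privacy statement is of a different kind, since it protects the experts' reports from the learner.

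We use several known ideas:

- Weights are derivatives of a potential of the regret (Cesa-Bianchi & Lugosi, 2006). Their heavy tail plays the role of the added log-barrier of Bubeck et al. (2018).
- A power series is evaluated at independent estimates, as in Bernoulli factories (Nacu & Peres, 2005).
- Our zero-sum payments resemble wagering mechanisms (Lambert et al., 2008; Freeman et al., 2020).
- Theorem 2 uses the implicit exploration estimator (Kocák et al., 2014; Neu, 2015).

### 1.2. Our Contribution

We formulate online prediction with untrusted self-reports (Section 3) and give a protocol, *audited weighting* (Section 5). With high probability, its regret against every honest expert is

$$O\big(\sqrt{(k+1)T}\,\ln^2T+N\ln^3T\big).$$

Given a bound $k$ on the number of liars, this holds even if they choose both losses and reports adaptively (Theorem 1). If all losses are fixed in advance, one algorithm achieves it for all $k$ simultaneously (Theorem 2). Honest reports may be noisy, which allows differential privacy (Corollary 1).

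Section 6 proves a lower bound that matches for all $k<N\le T$, up to logarithmic factors. Our subject is the dependence on $k$, and we have not optimized the logarithms.

## 2. Preliminaries

There are $N\ge2$ experts and a known horizon $T\ge N$. In round $t$, expert $j$ makes a prediction, sees the outcome, and so learns its loss $\ell_{j,t}\in[0,1]$.

**Online prediction in the self-report model.** In each round $t$:

1. The learner *calls* one expert $I_t$ and follows its prediction.
2. The learner suffers and observes $\ell_{I_t,t}$.
3. Expert $I_t$ *reports* one number, which it claims is its total loss from round $t_0$ through round $t$.

The learner names $t_0$, and $t_0=1$ except after the restarts of Theorem 2. A missing report is read as 0. The regret against expert $j$ is $\sum_t\ell_{I_t,t}-\sum_t\ell_{j,t}$. We write $e_j$ for the $j$-th unit vector.

## 3. Trust in Online Prediction

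### 3.1. Honest and Corrupt Experts

Fix a known tolerance $\lambda\ge0$. Exact reporting is the case $\lambda=0$.

**Definition 1.** *(Honest and corrupt) An unknown set $H$ of honest experts is fixed before play. Their losses are arbitrary but fixed in advance, and their reports are within $\lambda$ of the truth. The other $k=N-|H|$ experts are corrupt.*

**Definition 2.** *(Adversaries) An adversary knows all losses that are fixed in advance, and everything that has happened so far, including the learner's past random choices. A strong adversary chooses the loss and the report of a corrupt expert when it is called. A reporting adversary chooses only the reports, all losses being fixed in advance.*

### 3.2. Our Approach

The learner keeps a *record* of each expert's last accepted report. Records are stale, and playing from them directly would cost a bandit-type variance term for every expert. We therefore use fresh reports to estimate the current *weights*. These estimates drive a roulette whose average distribution is nearly the correct one. The estimation errors do not accumulate in the records.

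To control lies, the learner keeps a zero-sum ledger. In effect, each expert bets its weight that it will beat the learner. An honest expert's winnings track a potential function of its true lead, so an expert whose claimed lead is not backed by winnings can be *flagged*. Bets are settled one batch late, with new randomness, so that liars cannot correlate their losses with the estimation noise and frame an honest expert.

Every expert needs an allowance for noise in this test, and the sum of all $N$ allowances would be too large. However, only the $k$ liars can use theirs up deliberately. The fluctuations of the honest experts are bounded together, as one martingale.

## 4. Technical Tools

The protocol takes an integer $K\in[1,N]$, meant as a bound on $k$. Set

$$m=\lceil\max\{10\ln T,\lambda\}\rceil,\qquad B=\lfloor T/m\rfloor,\qquad \gamma=\frac1{30N\ln T},$$

$$\mu=\min\Big\{\frac KN,\sqrt{\frac{K\ln T}{B}}\Big\},\qquad \alpha=\frac{\mu}{A_2K\ln T},\qquad \delta=\frac\alpha\gamma\le\frac{30}{A_2}.$$

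We use two absolute constants, $A_1$ and $A_2$, chosen large in this order. In particular, $\delta\le1/2000$. Until they are fixed in Lemma 7, constants in $O(\cdot)$ depend on neither.

Our regret bounds are trivial if $B=0$, so assume $B\ge1$, which forces $T\ge36$. Then

$$1/T\le\mu\le1,\qquad K\alpha\le\mu,\qquad \mu B\le K\ln T/\mu. \tag{1}$$

### 4.1. The Weight Function

Define

$$\psi(r)=\frac{\gamma}{\ln(1+e^{-\alpha r})},\qquad \Psi(r)=\int_0^r\psi .$$

The increasing function $\psi$ grows exponentially for positive $r$ and decays like $1/|r|$ for negative $r$.

**Lemma 1.** *(a) If $w=\psi(r)$ and $|h|\le7/w$, then*

$$|\psi(r+h)-w|\le\min\{14\delta w,\ 2\alpha w|h|\},$$

$$|\Psi(r+h)-\Psi(r)|\le2w|h|,\qquad |\Psi(r+h)-\Psi(r)-wh|\le\alpha wh^2 .$$

*(b) Always $\psi(r)\ge\gamma e^{\alpha r}$. If $\alpha r\ge-3T$, then $\psi(r)\le\alpha\Psi(r)+1/(4N)$.*

*Proof.* (a) The function $f=\ln(1+e^{-\alpha r})$ satisfies $|f'|=\alpha(1-e^{-f})\le\alpha\min\{1,f\}$. Hence $|(1/\psi)'|\le\delta$ and $\psi'\le\alpha\psi$. The first bound keeps $\psi$ within $(1\pm14\delta)w$ between $r$ and $r+h$. The second then gives $\psi'\le2\alpha w$ there. Integrating proves (a).

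(b) From $u/(1+u)\le\ln(1+u)\le u$ we get $\gamma e^{\alpha r}\le\psi(r)\le\gamma(e^{\alpha r}+1)$. For $r\ge0$, this gives $\psi\le\alpha\Psi+2\gamma$. For $r<0$, we have $\psi(r)\le\gamma/\max\{\ln2,\alpha|r|\}$, so

$$\psi(r)-\alpha\Psi(r)\le\gamma(2/\ln2+\ln3T)\le7\gamma\ln T\le1/(4N).\qquad\square$$

### 4.2. A Martingale Bound

**Lemma 2.** *Let $X_1,X_2,\dots$ be adapted with $|X_a|\le M$, and let $\mathbb E_a$ be the expectation given the past before $X_a$. With probability at least $1-T^{-5}$, for all $b$,*

$$\sum_{a\le b}X_a\le\sum_{a\le b}\big(\mathbb E_aX_a+\mu\,\mathbb E_a|X_a|\big)+5M\ln T/\mu .$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_ae^{\mu X_a/M}\le\exp\big((\mu/M)(\mathbb E_aX_a+\mu\mathbb E_a|X_a|)\big).$$

Apply the maximal inequality to the resulting nonnegative supermartingale. □

## 5. Online Prediction in the Self-Report Model

The protocol is shown in Figure 1. It works in batches of $m$ rounds and measures losses in units of $m$. Let

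$$\Lambda_j^b=\frac1m\sum_{t\in\text{batch }b}\mathbf 1\{I_t=j\}\,\ell_{j,t},\qquad \Lambda^b=\sum_j\Lambda_j^b\le1,\qquad \Lambda_j^0=0 .$$

When fewer than $m$ rounds remain, they are played arbitrarily.

---

**Audited weighting**

Initially, the learner's loss $\theta$ and all records $y_j$, balances $c_j$ and activity counts $n_j$ are 0. No expert is flagged, and $P^1$ is uniform. For $b=1,2,\dots$:

1. *Weights.* Let $v_j=\psi(\theta-y_j)$, $V=\sum_jv_j$ and $\rho=v/V$. If $V>1$, halt.

2. *Calls.* For $\tau=1,\dots,m$, call an independent $J_\tau\sim P^b$. Write $j=J_\tau$, and let $z_\tau$ be its report divided by $m$. If $j$ is flagged, or $z_\tau>2T$, or $|z_\tau-y_j|>6/v_j$, reject the report and set $z_\tau=y_j$. Let
$$\xi_\tau=\frac{\psi(\theta-z_\tau)-0.9\,v_j}{0.9\,V P_j^b}.$$

3. *Roulette.* Let $s=\xi_1-\xi_1\xi_2+\dots\pm\xi_1\cdots\xi_m$ and $P^{b+1}=(1-s)\rho+s\,e_{J_1}$.

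4. *Ledger.* Let $\hat w=0.9(v+V\xi_1e_{J_1})$ and $\hat W=\sum_j\hat w_j$. For each $j$, add $\hat w_j\Lambda^{b-1}-\hat W\Lambda_j^{b-1}$ to $c_j$, and add $P_j^b+\Lambda_j^b$ to $n_j$.

5. *Records.* Add $\Lambda^b$ to $\theta$. For each unflagged $j$ that was called, set $y_j$ to its last $z_\tau$. For each flagged $j$, increase $y_j$ by 1 (*maximal rule*) or by $\Lambda_j^b/(P_j^b+\alpha)$ (*estimating rule*).

6. *Audit.* Flag permanently each $j$ with $\Psi(\theta-y_j)>c_j+A_1(\mu n_j+\ln T/\mu)$.

*Figure 1.* Audited weighting.

---

The maximal rule is used against a strong adversary, and the estimating rule against a reporting adversary. Sections 5.1–5.3 treat both cases together.

On a state variable, a superscript $b$ denotes its value at the start of batch $b$. On other quantities, it denotes the value computed in batch $b$. We write $\mathbb E_b$ for the expectation given everything before batch $b$.

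### 5.1. Stability of the Records

**Lemma 3.** *In every played batch, whatever the reports, $P^b\ge\rho^b/2\ge v^b/2$ and $\xi_\tau,s\in[0,1/4]$. Moreover, $\theta-y_j$ changes by at most $7/v_j^b$, and $v_j^{b+1}\in(1\pm14\delta)v_j^b$.*

*Proof.* We have $P^1=\rho^1$, and $\rho\ge v$ because $V\le1$. Suppose $P^b\ge\rho^b/2$. By Lemma 1, the numerator of $\xi_\tau$ lies in $(0.1\pm14\delta)v_j$. The denominator is at least $0.45v_j$. So $\xi_\tau\in[0,1/4]$, and $s=\xi_1(1-\xi_2(1-\cdots))\in[0,1/4]$.

Next, $\theta$ moves by at most $1\le1/v_j$. An unflagged record moves by at most $6/v_j$, and a flagged one by at most $1/P_j^b\le2/v_j$. Lemma 1 gives the bound on $v_j^{b+1}$. Finally, $P^{b+1}\ge\frac34\rho^b\ge\frac12\rho^{b+1}$. □

The *age* of $j$ in batch $b$ is $b-a$, where $a<b$ is the last earlier batch in which $j$ was called, or $a=0$ if there is none.

**Lemma 4.** *With probability at least $1-T^{-3}$, in every played batch $b$, every unflagged expert $j$ has age at most $3/v_j^b$.*

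*Proof.* Fix $j$ and $a\ge0$, and let $v=v_j^{a+1}$. While $j$ is neither called nor flagged, $y_j$ is constant, so $v_j$ does not decrease. Each round then calls $j$ with probability at least $v/2$. Hence the probability that the next $\lceil1/v\rceil$ batches are played with $j$ unflagged and uncalled is at most $e^{-m/2}\le T^{-5}$.

Exclude these events for all of the at most $T^2$ pairs $(j,a)$. If $j$ is unflagged with age $b-a$, then $b-a-1<1/v$. Thus $\theta^b-\theta^{a+1}\le1/v$, and Lemma 1 gives $v_j^b\le2v$. So $b-a\le2/v_j^b+1\le3/v_j^b$. □

Call batch $b$ *regular* if it is played and, at the start of every batch $a\le b$, every honest $j$ is unflagged and has age at most $3/v_j^a$. Regularity is determined before the calls of the batch are drawn.

Let $G_j^b$ be the true total loss of $j$ before batch $b$, divided by $m$. An honest report in batch $b$, divided by $m$, lies in $[G_j^b-1,G_j^{b+1}+1]$. By induction, all honest reports in regular batches are accepted. Indeed, at age $b-a$ we have $z_\tau\le2T$ and

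$$|z_\tau-y_j^b|\le b-a+3\le6/v_j^b,\qquad |y_j^b-G_j^b|\le4/v_j^b,\qquad |z_\tau-G_j^b|\le2. \tag{2}$$

The analysis uses true totals for honest experts and records for corrupt ones. Put $u_j^b=G_j^b$ for $j\in H$ and $u_j^b=y_j^b$ otherwise, and define

$$w_j^b=\psi(\theta^b-u_j^b),\qquad W^b=\sum_jw_j^b,\qquad \Psi_j^b=\Psi(\theta^b-u_j^b).$$

Let $\chi_j=\mathbf 1\{j\notin H\}$ and $\beta_j^b=\alpha(v_j^b+\chi_j)$. In a regular batch, Lemmas 1 and 3 and (2) give

$$w_j^b\in(1\pm14\delta)v_j^b,\qquad w_j^{b+1}-w_j^b=O(\beta_j^b),\qquad \psi(\theta^b-z_\tau)-w_{J_\tau}^b=O(\beta_{J_\tau}^b). \tag{3}$$

**From here through Lemma 7, assume $k\le K$.** By (1) and Lemma 3,

$$\sum_j\beta_j^b\le2\mu,\qquad \beta_j^b\le2\mu P_j^b+\alpha\chi_j. \tag{4}$$

In particular, one liar can move the total weight by only $O(\alpha)$ in a batch.

### 5.2. The Roulette

**Lemma 5.** *In a regular batch $b$, for every $j$,*

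$$\mathbb E_b\hat w_j^b=w_j^b+O(\beta_j^b),\qquad \mathbb E_b\hat W^b=W^b+O(\mu),$$

$$W^b\,\mathbb E_bP_j^{b+1}=w_j^b+O(\mu P_j^b+\alpha\chi_j).$$

*Proof.* Drop the superscript $b$. Define $\xi_\tau^*$ like $\xi_\tau$, with $w_{J_\tau}$ in place of $\psi(\theta-z_\tau)$, and define $s^*$ from the $\xi_\tau^*$. Given the past, the pairs $(J_\tau,\xi_\tau^*)$ are independent and identically distributed. By (3),

$$\xi_\tau^*\in[0,1/4],\qquad |\xi_\tau-\xi_\tau^*|=O\big(\beta_{J_\tau}/(VP_{J_\tau})\big). \tag{5}$$

Let $x_j=\mathbb E_b[\xi_1^*\mathbf 1\{J_1=j\}]$ and $x=\sum_jx_j$. Then $0\le x_j\le P_j/4$, and

$$\rho_j+x_j=\frac{w_j}{0.9V},\qquad 1+x=\frac{W}{0.9V}.$$

The first identity, with (5) and (4), proves the claims about $\hat w_j$ and $\hat W$.

By independence, $\mathbb E_b[s^*\mathbf 1\{J_1=j\}]=x_j(1-(-x)^m)/(1+x)$. Therefore

$$\mathbb E_b\big[(1-s^*)\rho_j+s^*\mathbf 1\{J_1=j\}\big]=\frac{\rho_j+x_j}{1+x}+O(4^{-m}P_j)=\frac{w_j}W+O(\mu P_j).$$

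It remains to replace $s^*$ by $s$. On $[0,1/4]^m$ we have $|\partial s/\partial\xi_\tau|\le4^{1-\tau}$. So (5), (4) and the independence of the calls give

$$\mathbb E_b|s-s^*|=O(\mu/V),\qquad \mathbb E_b\big[|s-s^*|\mathbf 1\{J_1=j\}\big]=O\big((\beta_j+\mu P_j)/V\big).$$

Multiply by $W\le2V$, and use $\rho_j\le2P_j$ and (4). □

### 5.3. The Ledger

The payment to $j$ for batch $a$, made during batch $a+1$, is

$$d_j^a=\hat w_j^{a+1}\Lambda^a-\hat W^{a+1}\Lambda_j^a .$$

Thus $\sum_jd_j^a=0$ and $c_j^{b+1}=\sum_{a<b}d_j^a$. Define the *unbacked potential*

$$U_j^b=\Psi_j^b-\sum_{a<b}d_j^a,\qquad\text{so that}\qquad U_j^1=0,\quad \sum_jU_j^b=\sum_j\Psi_j^b. \tag{6}$$

Say that $j$ is *tracked* in batch $a$ if it is honest, or if $a\ge2$ and it was already flagged at the start of batch $a-1$. Once tracked, an expert remains tracked.

**Lemma 6.** *Fix a set $S$ of experts. With probability at least $1-5T^{-5}$, for every regular batch $b$,*

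$$\sum_{a<b}\ \sum_{j\in S\text{ tracked in }a}(U_j^{a+1}-U_j^a)\le O\Big(\mu\sum_{j\in S}n_j^{b+1}+\alpha B\,|S\setminus H|+\frac{\ln T}\mu\Big).$$

*Proof.* Let $g_j^a=1$ if $j$ is corrupt and the maximal rule is used. Otherwise let $g_j^a=G_j^{a+1}-G_j^a$. In each case, $g_j^a\in[0,1]$ is fixed in advance and $\mathbb E_a\Lambda_j^a\le P_j^ag_j^a$, with equality in the second case.

Put $W^0=W^1$. Then $U_j^{a+1}-U_j^a$ is the sum of

$$\begin{aligned}
Y_1&=\Psi_j^{a+1}-\Psi_j^a-w_j^a(\Lambda^a-g_j^a),\\
Y_2&=(w_j^a-\hat w_j^{a+1})\Lambda^a,\\
Y_3&=(\hat W^{a+1}-W^{a-1})\Lambda_j^a,\\
Y_4&=W^{a-1}(\Lambda_j^a-P_j^ag_j^a),\\
Y_5&=(W^{a-1}P_j^a-w_j^a)g_j^a .
\end{aligned}$$

Each term is determined by the end of the batch listed below, and whether $j$ is tracked in $a$ is determined before that batch. Suppose that the listed batch is regular and $j$ is tracked in $a$. Conditioning on the start of the listed batch, we claim:

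| term | batch | upper bound on the mean | mean absolute value |
|---|---|---|---|
| $Y_1$ | $a$ | $O(\mu P_j^a+\alpha\chi_j)$ | $O(P_j^a)$ |
| $Y_2$ | $a+1$ | $O(\mu P_j^{a+1}+\alpha\chi_j)$ | $O(P_j^{a+1})$ |
| $Y_3$ | $a+1$ | $O(\mu\Lambda_j^a)$ | $O(\Lambda_j^a)$ |
| $Y_4$ | $a$ | $0$ | $O(P_j^a)$ |
| $Y_5$ | $a-1$ | $O(\mu P_j^{a-1}+\alpha\chi_j)$ | $O(P_j^{a-1})$ |

*Term $Y_1$.* If $j$ is honest or the maximal rule is used, the argument of $\Psi$ moves by exactly $\Lambda^a-g_j^a$. Lemma 1 then gives $|Y_1|\le\alpha w_j^a$.

Otherwise, dropping superscripts, it moves by $\Lambda-\hat g$, where $\hat g=\Lambda_j/(P_j+\alpha)$, and $w_j=v_j\le2P_j$. Lemma 1 gives

$$Y_1\le w_j(g_j-\hat g)+\alpha w_j(1+\hat g^2),\qquad |Y_1|=O(v_j+\Lambda_j).$$

The mean is $O(\alpha)$, because $\mathbb E_a(g_j-\hat g)\le\alpha/P_j$ and $\mathbb E_a\hat g^2\le1/P_j$.

*Terms $Y_2$ and $Y_3$.* Apply Lemma 5 in batch $a+1$. By (3), (4) and Lemma 3, $w_j^{a+1}-w_j^a=O(\beta_j^{a+1})$ and $W^{a+1}-W^{a-1}=O(\mu)$. For the absolute values, use $0\le\hat w_j\le v_j+\mathbf 1\{J_1=j\}$ and $\hat W,W\le2$.

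*Term $Y_4$.* Use $\mathbb E_a\Lambda_j^a\le P_j^ag_j^a$.

*Term $Y_5$.* It vanishes for $a=1$. For $a\ge2$, apply Lemma 5 and (3) in batch $a-1$, using that $g_j^a$ is a constant. For the absolute value, use $P_j^a\le\rho_j^{a-1}+\mathbf 1\{J_1^{a-1}=j\}$.

The same pointwise estimates show that each $|Y_i|$, summed over tracked experts, is surely $O(1)$. For each $i$, apply Lemma 2 to the sum of $Y_i$ over tracked $j\in S$, set to zero when the listed batch is not regular. Add the five bounds, recalling that $n_j^{b+1}=\sum_{a\le b}(P_j^a+\Lambda_j^a)$. □

**Lemma 7.** *For suitable absolute constants $A_1,A_2$, if $k\le K$, then with probability at least $1-2T^{-3}$ the protocol never halts and every batch is regular.*

*Proof.* Assume the event of Lemma 4. Assume also the events of Lemma 6 for $S=\{1,\dots,N\}$ and for each $S=\{j\}$ with $j\in H$. The total failure probability is at most $T^{-3}+5(N+1)T^{-5}\le2T^{-3}$.

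Batch 1 is regular, since $V^1=N\gamma/\ln2<1$. Suppose batch $b$ is regular.

*No honest expert is flagged in batch $b$.* For $j\in H$, Lemma 6 gives

$$\Psi_j^b-c_j^{b+1}=U_j^b\le O(\mu n_j^{b+1}+\ln T/\mu).$$

Both $\theta^b-G_j^b$ and $\theta^{b+1}-y_j^{b+1}$ are within $7/v_j^b$ of $\theta^b-y_j^b$. So $\Psi(\theta^{b+1}-y_j^{b+1})=\Psi_j^b+O(1)$ by Lemma 1. Since $\ln T/\mu\ge1$, expert $j$ passes the audit if $A_1$ is large enough. Fix such an $A_1\ge1$.

*Each corrupt expert gains at most one allowance before it is tracked.* Let $j\notin H$. By Lemmas 1 and 3, both $d_j^a$ and $U_j^{a+1}-U_j^a$ are $O(1)$ for $a<b$. If $j$ is unflagged at the start of a batch $a\le b$, then either $a=1$ or it passed the preceding audit. In both cases,

$$U_j^a\le A_1(\mu n_j^{b+1}+\ln T/\mu)+O(1). \tag{7}$$

Let $a_j$ be the first batch in which $j$ is tracked, or $b$ if there is none before $b$. Either $a_j\le2$, or $j$ was unflagged at the start of batch $a_j-2$. Hence (7) also holds for $a=a_j$.

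*The protocol does not halt.* Sum (7), at $a=a_j$, over the at most $K$ corrupt experts. All remaining increments of all $U_j$ are covered by Lemma 6 with $S=\{1,\dots,N\}$. Using (6), (1) and $\sum_jn_j^{b+1}\le2B$, we obtain

$$\sum_j\Psi_j^b\le O(A_1)\Big(\mu B+\frac{K\ln T}\mu\Big)\le O(A_1)\frac{K\ln T}{\mu}=\frac{O(A_1)}{A_2\,\alpha}.$$

Choose $A_2$ so that the right side is at most $1/(4\alpha)$. Since $u_j^b\le2T+B/\alpha$, Lemma 1(b) applies to every expert and gives $W^b\le1/2$. By (3) and Lemma 3,

$$V^{b+1}\le\frac{1+14\delta}{1-14\delta}\,W^b<1 .$$

So batch $b+1$ is played if time permits, and it is regular by Lemma 4. □

### 5.4. Regret Bounds

Write

$$R(K)=\sqrt{KTm}\,(\ln T)^{3/2}+Nm\ln^2T .$$

For exact reports, $R(K)=O(\sqrt{KT}\ln^2T+N\ln^3T)$.

**Theorem 1.** *Let a strong adversary control at most $K$ experts. With probability at least $1-1/T$, audited weighting with the maximal rule has regret $O(R(K))$ against every honest expert.*

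*Proof.* Assume the event of Lemma 7, and let $b$ be the last batch. Since $v_j^b\le1$, Lemma 1(b) gives

$$\theta^b-y_j^b\le\ln(1/\gamma)/\alpha. \tag{8}$$

An honest $j$ is unflagged, so $y_j^b\le G_j^b+1$. Fewer than $2m$ rounds follow the start of batch $b$. The regret against $j$ is therefore at most $m(\ln(1/\gamma)/\alpha+3)$. Finally, $\ln(1/\gamma)=O(\ln T)$ and

$$1/\alpha=A_2\max\{N\ln T,\sqrt{KB\ln T}\}. \tag{9}$$

Substituting $B\le T/m$ completes the proof. □

When $k$ is unknown, a guess $K<k$ may let the liars get an honest expert flagged. The estimating rule makes this harmless, because a flagged expert is then treated as an ordinary bandit arm.

Start with $K_0=\min\{N,\lceil N^2\ln T/B\rceil\}$. Whenever the protocol halts, replace $K$ by $\min\{2K,N\}$ and restart, with $t_0$ the next round. Say that an expert *never overstates* if its reports never exceed its true total loss by more than $\lambda$.

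**Theorem 2.** *Let a reporting adversary control $k$ experts, where $0\le k\le N$ is unknown. With probability at least $1-1/T$, the restarted protocol with the estimating rule has regret $O(R(k+1))$ against every expert that never overstates.*

The proof is in the Appendix. The comparators include the honest experts, the silent ones, and all liars who only flatter themselves. If all $N$ experts are silent, the bound is the usual $\tilde O(\sqrt{NT})$.

**Corollary 1.** *For $0<\varepsilon\le1$, each honest expert can compute all its reports from a list that is $\varepsilon$-differentially private with respect to any one of its losses. Theorems 1 and 2 then hold with probability at least $1-2/T$, with regret $\tilde O(\sqrt{KT/\varepsilon}+N/\varepsilon)$, where $K=k+1$ in Theorem 2.*

*Proof.* Use the tree mechanism (Dwork et al., 2010; Chan et al., 2011). With $h=\lceil\log_2T\rceil+1$, the expert adds independent Laplace noise of scale $h/\varepsilon$ to its loss on each dyadic interval. One loss enters $h$ intervals, so the list of noisy sums is $\varepsilon$-differentially private.

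A prefix total uses at most $h$ intervals, so its noise $Z$ satisfies $\mathbb Ee^{\pm\varepsilon Z/(2h)}\le(4/3)^h$. By a union bound, all $NT$ prefix errors are at most $2h(h+4\ln T)/\varepsilon$, except with probability $T^{-2}$. A report is a difference of two prefix totals. Condition on the noise and take $\lambda=O(\ln^2T/\varepsilon)$. □

**Application to Examples.** If few analysts lie and $T\ge N^2$, the investor does as well, up to logarithmic factors, as if every forecast had been bought. The hospitals may use Corollary 1. The agency still learns a hospital's prediction and loss on the days when it calls that hospital. Only the reports are protected.

## 6. Lower Bounds and Discussion

Both results in this section hold with $\lambda=0$, and even if a called expert reports its entire claimed history of losses.

**Theorem 3.** *Let $0\le k<N\le T$. For every learner, even one that knows $k$, there are losses and a reporting adversary controlling at most $k$ experts for which the expected regret against the best honest expert is $\Omega(\sqrt{(k+1)T}+N)$.*

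*Proof.* It suffices to give a random instance for each term.

First, let all experts be honest. Give one uniformly chosen expert loss 0 throughout, and the others loss 1. The learner makes at least $(N-1)/2$ wrong calls in expectation.

For $k=0$, give two experts independent fair-coin losses, and the others loss 1. The learner's expected loss is at least $T/2$, while that of the better expert is $T/2-\Omega(\sqrt T)$.

For $k\ge1$, we adapt the argument of Auer et al. (2002). Put $\kappa=k+1$ and $\Delta=\frac18\sqrt{\kappa/T}$. Experts beyond the first $\kappa$ are honest with loss 1. In instance $i\le\kappa$, expert $i$ is honest, with independent Bernoulli$(\frac12-\Delta)$ losses. The other $k$ experts are corrupt, with independent Bernoulli$(\frac12)$ losses. They claim their true loss for rounds in which they were called, and independent Bernoulli$(\frac12-\Delta)$ losses for all other rounds. In a reference instance 0, all $\kappa$ experts behave in this corrupt way.

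The learner's views in instances 0 and $i$ differ only in the law of the losses observed when $i$ is called. If $T_i$ counts these calls, the relative entropy from instance 0 to instance $i$ is at most $4\Delta^2\,\mathbb E^{(0)}T_i$. The Pinsker and Jensen inequalities give

$$\frac1\kappa\sum_{i=1}^\kappa\mathbb E^{(i)}T_i\le\frac T\kappa+T\Delta\sqrt{2T/\kappa}\le\frac{3T}4 .$$

In instance $i$, each call to another expert costs at least $\Delta$ in expectation. The average regret is thus at least $\Delta T/4=\sqrt{\kappa T}/32$. □

Definition 1 requires the honest losses to be fixed in advance. This requirement cannot be dropped.

**Theorem 4.** *If losses may depend on the learner's earlier calls, every learner can be forced to have expected regret at least $\sqrt{NT}/72$ against the best expert in hindsight, even when all reports are true.*

*Proof.* Let $n=N-1$, and give expert $N$ constant loss $1/2$. Form $q=\lfloor T/n\rfloor$ blocks of $n$ rounds. In each block, each expert $i\le n$ draws a fresh uniform sign $\sigma_i$. It has loss $(1-\sigma_i)/2$ up to and including its first call in the block, or throughout the block if it is not called. Let $\tau_i\le n$ be the number of these rounds. All other losses are $1/2$.

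A sign is hidden until its expert is called. So the learner's expected loss is $T/2$, and $\tau_i$ is independent of $\sigma_i$ given the earlier blocks. The total loss of $i$ is $(T-M_i)/2$, where $M_i$ is the sum of $\sigma_i\tau_i$ over blocks. The increments of $M_i$ are conditionally symmetric and bounded by $n$. Hence $\mathbb EM_i=0$ and $\mathbb EM_i^4\le3q^2n^4$.

Only one expert is called per round, so $\sum_i\tau_i^2\ge1^2+\dots+n^2\ge n^3/3$ in each block. Some $i$ therefore has $\mathbb EM_i^2\ge qn^2/3$. By Hölder's inequality,

$$\mathbb E|M_i|\ge(\mathbb EM_i^2)^{3/2}(\mathbb EM_i^4)^{-1/2}\ge n\sqrt q/9 .$$

The expected regret against the better of experts $i$ and $N$ is $\mathbb E|M_i|/4\ge\sqrt{NT}/72$. □

## 7. Conclusion

When experts keep their own scores and $k$ of them may lie, one call per round gives minimax regret $\sqrt{(k+1)T}+N$, up to logarithmic factors. The full information and bandit rates are the two ends of this scale. Two questions remain open. One is the exact logarithmic factor. The other is whether Theorems 1 and 2 can be combined, so that $k$ is unknown and the corrupt experts also choose their losses adaptively.

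### Appendix: Proof of Theorem 2

A *run* is the execution between two restarts. Each run uses the parameters for horizon $T$ and measures totals from its own first round. Given the history before a run, its losses are fixed, so Section 5 applies to it.

*Every run has small regret, whether or not $K\ge k$.* Let $j$ be an expert that never overstates. Up to the moment when it is flagged, its record is 0 or an earlier report divided by $m$. So $y_j^b\le G_j^b+1$.

Afterwards, its record grows by $\hat g^a=\Lambda_j^a/(P_j^a+\alpha)$ in batch $a$. Put $x=\alpha\Lambda_j^a/P_j^a$. Since $\Lambda_j^a\le1$,

$$\alpha\hat g^a\le\frac{x}{1+x}\le\ln(1+x).$$

With $g^a=G_j^{a+1}-G_j^a$, this gives $\mathbb E_ae^{\alpha\hat g^a}\le1+\alpha g^a\le e^{\alpha g^a}$. By the maximal inequality, with probability at least $1-T^{-5}$,

$$y_j^b\le G_j^b+1+5\ln T/\alpha\qquad\text{throughout the run.}$$

Inequality (8) holds in every played batch, because step 1 enforces $V\le1$. Applying it to the last played batch shows that the run has regret $O(m\ln T/\alpha)$ against $j$. A final run with no played batch lasts fewer than $m$ rounds and satisfies the same bound. By a union bound, this holds for all runs and all such $j$, except with probability $T^{-3}$.

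*Summing over runs.* By Lemma 7, the first run with $K\ge k$, if it is reached, lasts to the end except with probability $2T^{-3}$. The final value of $K$ is then at most $\max\{K_0,2k\}$.

If $K_0=N$, there is one run. Otherwise every run has $K\ge N^2\ln T/B$, so (9) gives $1/\alpha=A_2\sqrt{KB\ln T}$. These values grow geometrically, except possibly at the last restart. Also,

$$\sqrt{K_0B\ln T}\le N\ln T+\sqrt{B\ln T}.$$

In both cases, the sum of $1/\alpha$ over all runs is $O(N\ln T+\sqrt{(k+1)B\ln T})$. Multiplying by $O(m\ln T)$ gives total regret $O(R(k+1))$. The failure probability is at most $3T^{-3}\le1/T$. □
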